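# Homotopy types of quasi-convex sets and their embedding dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compact subsets of a linear space of matrices without rank-one elements are quasi-convex. We ask whether they exhaust the homotopy types of compact quasi-convex sets in $M^{N\times n}$, $N,n\geqslant 2$, and how large a Euclidean space is needed to accommodate all these types. For sets which are neighborhood retracts we show that the dimension $Nn-\max\{N,n\}$ is always sufficient, and that it is optimal whenever $\max\{N,n\}\geqslant 45$. In this range the first question has a positive answer exactly when $\min\{N,n\}$ does not exceed the Hurwitz–Radon number of $\max\{N,n\}$. The extremal sets are smooth closed manifolds without rank-one connections whose thin tubular neighborhoods are also quasi-convex. We construct them from a lower bound by compensated convex transforms along a moving subspace, and from a calculation of the low-degree mod 3 homology of certain spaces of nonsingular bilinear maps. Some restriction on the size is necessary: every compact quasi-convex neighborhood retract in $M^{3\times 2}$ is homotopy equivalent to a planar graph.

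*Keywords:* Quasi-convex sets; Subspaces without rank-one matrices; Compensated convex transforms; Squared-distance functions; Homotopy type; Nonsingular bilinear maps; Hurwitz–Radon number

## 1. Introduction

In this paper we compare general quasi-convex sets with those contained in subspaces without rank-one matrices. Let $M^{N\times n}$, $N,n\geqslant2$, be the space of real $N\times n$ matrices with the Euclidean norm. A continuous function $f:M^{N\times n}\to\mathbb R$ is *quasi-convex* if
$$\int_{(0,1)^n}f\big(A+D\phi(z)\big)\,dz\geqslant f(A),\qquad A\in M^{N\times n},\quad \phi\in C^1_0\big((0,1)^n,\mathbb R^N\big).$$
A *quasi-convex set* is a sub-level set $\{f\leqslant t\}$ of such a function. A compact set is a *neighborhood retract* if it is a retract of one of its neighborhoods. Examples are polyhedra and smooth compact submanifolds, with or without boundary. All compact sets below are non-empty.

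**Definition 1.1.** We denote by $d(N,n)$ the largest dimension of a linear subspace of $M^{N\times n}$ without rank-one matrices. The *homotopy embedding dimension* $h(N,n)$ is the least integer $h$ such that every compact quasi-convex neighborhood retract in $M^{N\times n}$ is homotopy equivalent to a compact subset of $\mathbb R^h$.

In his paper on compensated convexity, Zhang [24, Section 3] raises the question of the possible topological complexity of quasi-convex sets. He bounds it from below by using the fact that all compact subsets of a subspace without rank-one matrices are quasi-convex (see also [2,23]). He then uses the quadratic lower transform
$$C^l_{2,\lambda}\big(f(X)\big)=C\big[f(X)+\lambda|X|^2\big]-\lambda|X|^2, \tag{1.1}$$
where $C[\,\cdot\,]$ is the convex envelope, to thicken the regular ones to quasi-convex bodies. It is natural to ask whether this construction already gives every homotopy type, that is, whether $h(N,n)=d(N,n)$.

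Three facts established in Section 2 point towards a positive answer:

(i) the cohomology of a compact quasi-convex set vanishes from degree $d(N,n)$ on, as it does for compact subsets of $\mathbb R^{d(N,n)}$;

(ii) we always have $d(N,n)\leqslant h(N,n)\leqslant Nn-\max\{N,n\}$, and the two bounds agree for infinitely many sizes, among them $2\times2$;

(iii) for the smallest size at which the bounds differ, we have $h(3,2)=d(3,2)=2$.

Our main result (Theorem 5.1) is that, with finitely many exceptions, it is nevertheless the upper bound which is attained:
$$h(N,n)=Nn-\max\{N,n\}\qquad\text{whenever }\max\{N,n\}\geqslant45. \tag{1.2}$$
Let $\rho$ be the Hurwitz–Radon function, given by $\rho(2^{4a+b}c)=8a+2^b$ for $c$ odd and $0\leqslant b\leqslant3$. It follows from (1.2) that, in this range, subspaces without rank-one matrices give all homotopy types of compact quasi-convex neighborhood retracts if and only if
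$$\min\{N,n\}\leqslant\rho\big(\max\{N,n\}\big). \tag{1.3}$$
In particular they fail to do so for all square matrices of order at least 45. The gap $h-d$ can be as large as $\min\{N,n\}-1$. The sets which prove (1.2) are smooth closed manifolds, or alternatively bodies with smooth boundary.

We now describe the earlier work on which we rely. We are not aware of a previous study of the number $h(N,n)$.

(i) Morse theory restricts the topology of sets defined by many kinds of generalized convexity. For polynomially convex sets see Forstnerič [8], and for a converse see Cieliebak and Eliashberg [5]. Harvey and Lawson [9, Th. 10.5] bound the homotopy dimension of domains which are convex with respect to an elliptic cone of quadratic forms. For rank-one convex forms their bound is $d(N,n)$, and our Theorem 2.1 is only the version of their argument for compact sets. Such bounds cannot distinguish quasi-convex sets from subsets of $\mathbb R^{d(N,n)}$.

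(ii) Curved sets without rank-one connections have been studied in $M^{2\times2}$ by Šverák [18] and by Faraco and Székelyhidi [7]. Submanifolds without rank-one tangent directions are covered by [9, Th. 11.4], which gives convexity relative to a neighborhood. We need quasi-convex functions on the whole space. We obtain them from Tartar's quadratic estimate [19] and the transform (1.1), as in [24, Th. 3.5], but we allow the subspace to move.

(iii) The topology of the space of all subspaces without rank-one matrices then becomes relevant. We study it by Vassiliev's method of resolving discriminants [21,22], in a truncated form of the kind used by Mostovoy [13]. The use of Steenrod operations and duality as obstructions to embedding goes back to Thom [20] and Peterson [14].

Section 2 contains the general restrictions and the $3\times2$ case. In Section 3 we show that every compact subset of a thin bundle of subspaces without rank-one matrices, all containing the base, is quasi-convex. In Section 4 we find such bundles with a non-zero Pontryagin class mod 3 in the highest possible degree. Section 5 is devoted to the resulting examples and to the proof of (1.2).

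## 2. Basic topological properties of quasi-convex sets

We begin with some preliminaries. A quasi-convex function is *rank-one convex*, that is, convex on every line parallel to a rank-one matrix $a\otimes b=ab^T$ [6]. This is the only property of quasi-convex functions used in the present section. It is preserved by transposition, so in the proofs we may take $N\geqslant n$.

A subspace of codimension $w$ without rank-one matrices is the kernel of a linear map $B:M^{N\times n}\to\mathbb R^w$ for which the bilinear map $(a,b)\mapsto B(a\otimes b)$ is *nonsingular*: it vanishes only if $a=0$ or $b=0$. Such a map requires $w\geqslant\max\{N,n\}$, and multiplication of polynomials provides one with $w=N+n-1$. Thus
$$(N-1)(n-1)\leqslant d(N,n)\leqslant Nn-\max\{N,n\}. \tag{2.1}$$
By the theorem of Hurwitz, Radon and Adams [1], a nonsingular bilinear map $\mathbb R^N\times\mathbb R^n\to\mathbb R^N$ exists if and only if $n\leqslant\rho(N)$. Hence *equality holds on the right of (2.1) if and only if (1.3) holds*. In particular $d(3,2)=2$.

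**Theorem 2.1.** *If $K\subset M^{N\times n}$ is compact and quasi-convex, then its Čech cohomology satisfies $\check H^k(K;\mathbb Z)=0$ for $k\geqslant d(N,n)$.*

**Theorem 2.2.** (Projection Property). *Let $\Phi$ be the map which deletes the last column of a matrix if $N\geqslant n$, and the last row if $N<n$. If $K\subset M^{N\times n}$ is a compact quasi-convex neighborhood retract, then $\Phi:K\to\Phi(K)$ is a homotopy equivalence. Moreover,*
$$d(N,n)\leqslant h(N,n)\leqslant Nn-\max\{N,n\}. \tag{2.2}$$

For $3\times2$ matrices these two theorems leave room for any compact domain in $\mathbb R^3$ with connected complement, for instance a ball with a knotted hole. The next result excludes such a set.

**Theorem 2.3.** *Every component of a compact quasi-convex neighborhood retract in $M^{3\times2}$ or $M^{2\times3}$ is contractible or homotopy equivalent to a finite wedge of circles. Hence $h(3,2)=h(2,3)=2$.*

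**Remark 2.1.** Write $d=d(N,n)$. Any Betti numbers $b_0\geqslant1$, $b_1,\dots,b_{d-1}\geqslant0$ are realized in $\mathbb R^d$ by a wedge of spheres and finitely many points. By Theorem 2.1, subspaces without rank-one matrices therefore give all the Betti numbers which compact quasi-convex neighborhood retracts can have.

We need the following approximation.

**Lemma 2.1.** *Let $K$ be compact and quasi-convex and let $U\supset K$ be open. There is a smooth Morse function $g$ on $M^{N\times n}$, tending to $+\infty$ at infinity, such that $D^2g(X)(R,R)>0$ for all $X$ and all rank-one $R$, and such that for some regular value $t$,*
$$K\subset\{g<t\}\subset G:=\{g\leqslant t\}\subset U.$$
*Furthermore, $H^k(G;\mathbb Z)=0$ for $k\geqslant d(N,n)$.*

**Proof.** Write $K=\{f\leqslant0\}$ with $f$ quasi-convex. For large $c_0$ the function $f_1=\max\{f,0,|X|^2-c_0\}$ is rank-one convex and has zero set $K$. Take an open set $U'\supset K$ with compact closure in $U$, and $c>0$ with $f_1\geqslant2c$ outside $U'$. Put
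$$g=\eta_\epsilon*f_1+\epsilon|X-X_0|^2,$$
where $\eta_\epsilon\geqslant0$ is a standard mollifier. By Sard's theorem we can choose $X_0$ in the unit ball so that $g$ is a Morse function. For small $\epsilon$ we have $g<c$ on $K$ and $g\geqslant2c$ outside $U$, and we take a regular value $t\in(c,2c)$.

A subspace on which $D^2g(X)$ is negative definite has no rank-one matrices. So every critical point has index at most $d(N,n)$. Up to homotopy, $M^{N\times n}$ is thus obtained from $G$ by attaching cells of dimension at most $d(N,n)$, and $H^k(G)\cong H^{k+1}(M^{N\times n},G)=0$ for $k\geqslant d(N,n)$. □

**Proof of Theorem 2.1.** The sets $G$ in Lemma 2.1 form a basis of neighborhoods of $K$, and $\check H^k(K)$ is the direct limit of the groups $H^k(G)$. □

Here and below $K_\delta=\{X:\operatorname{dist}(X,K)\leqslant\delta\}$.

**Proof of Theorem 2.2.** Non-zero matrices in $\ker\Phi$ have rank one, so the fibers of $\Phi|_K$ are convex. The first assertion is therefore of the same kind as Smale's Vietoris theorem [16]. We give a direct argument.

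Let $\tau:K_\epsilon\to K$ be a retraction. For $u\in\Phi(K)$ let $S(u,\delta)$ be the convex hull of $\{X\in K:|\Phi X-u|\leqslant\delta\}$. Then
$$\sup\big\{\operatorname{dist}(Y,K):Y\in S(u,\delta),\ u\in\Phi(K)\big\}\to0\quad\text{as }\delta\to0. \tag{2.3}$$
Otherwise Carathéodory's theorem and compactness would give a point outside $K$ which is a convex combination of points in a single fiber of $\Phi|_K$. Fix $\delta>0$ such that all the sets $S(u,\delta)$ lie in $K_\epsilon$.

Partitions of unity on $\Phi(K)$ give continuous maps $s_j$ with $s_j(u)\in S(u,\delta/j)$, $j=1,2,\dots$. Interpolate linearly to obtain $s_t$ for $1\leqslant t<\infty$. By (2.3), $\Phi\tau s_t$ converges uniformly to the identity as $t\to\infty$. Hence $\Phi\tau s_1$ is homotopic to the identity of $\Phi(K)$. For $X\in K$, the segment from $X$ to $s_1(\Phi X)$ lies in $S(\Phi X,\delta)\subset K_\epsilon$. Applying $\tau$, we see that $\tau s_1\Phi$ is homotopic to the identity of $K$.

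This also proves the upper bound in (2.2). For the lower bound, take the unit sphere of a subspace of dimension $d=d(N,n)$ without rank-one matrices. It is quasi-convex and has non-zero cohomology in degree $d-1$, which no compact subset of $\mathbb R^{d-1}$ has. □

**Proof of Theorem 2.3.** Let $K\subset M^{3\times2}$, and choose $g$, $t$ and $G$ as in Lemma 2.1 so that $K$ is a retract of $G$. The idea is to rotate the direction of projection.

For $0\leqslant\theta\leqslant\pi$ put $\Phi_\theta(X)=X(\cos\theta,\sin\theta)^T\in\mathbb R^3$. On each fiber $\Phi_\theta^{-1}(u)$ the function $g$ is coercive and has positive definite Hessian. Thus it has a unique minimum point $s_\theta(u)$ there, depending smoothly on $(\theta,u)$. Put
$$g_\theta=g\circ s_\theta,\qquad M_\theta=\{g_\theta\leqslant t\}=\Phi_\theta(G).$$
Contracting the fibers along segments shows that $G$ is homotopy equivalent to $M_0$.

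If $Dg_\theta(u)=0$, then $Dg(s_\theta(u))$ vanishes both on $\ker\Phi_\theta$ and on the range of $Ds_\theta(u)$, so it is zero. Hence $t$ is a regular value of every $g_\theta$. By Ehresmann's theorem there is a continuous family of diffeomorphisms $\psi_\theta:M_0\to M_\theta$ with $\psi_0=\mathrm{id}$. Since $\Phi_\pi=-\Phi_0$, the map $\psi=-\psi_\pi$ is a diffeomorphism of $M_0$, and it reverses orientation because the dimension is odd. On the other hand, the maps $\Phi_0s_\theta\psi_\theta:M_0\to M_0$ form a homotopy from the identity to $\psi$.

Let $M$ be a component of $M_0$. It is preserved by $\psi$. Lemma 2.1 gives $H^2(M)=0$, so $S^3\setminus M$ is connected by Alexander duality. The Mayer–Vietoris sequence in $S^3$ now shows that $\partial M$ is connected and that $H_1(\partial M)\to H_1(M)$ is onto.

Lift the homotopy to the universal cover $\widetilde M$, starting from the identity. The lifted homotopy is proper and ends at an orientation-reversing diffeomorphism $\widetilde\psi$. Thus $\widetilde\psi$ acts trivially on the compactly supported cohomology $H^2_c(\widetilde M;\mathbb Z)$. By Poincaré–Lefschetz duality,
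$$H^2_c(\widetilde M)\cong H_1(\widetilde M,\partial\widetilde M)\cong\widetilde H_0(\partial\widetilde M), \tag{2.4}$$
and so $\widetilde\psi$ acts as $-1$ on the last group. This means that $\widetilde\psi(c)=c'$ for any two distinct components $c,c'$ of $\partial\widetilde M$. Hence there are at most two components. Their number is the index of the image of $\pi_1(\partial M)$ in $\Gamma=\pi_1(M)$, and index two would contradict the surjectivity on $H_1$. Therefore the groups in (2.4) vanish.

The manifold $M$ has the homotopy type of a finite two-dimensional complex. Let $C_*$ be the cellular chain complex of the universal cover of that complex. It consists of finitely generated free $\mathbb Z\Gamma$-modules, and
$$H^2\big(\operatorname{Hom}_{\mathbb Z\Gamma}(C_*,\mathbb Z\Gamma)\big)=H^2_c(\widetilde M)=0.$$
So the dual of $\partial:C_2\to C_1$ is onto, and $\partial$ is a split injection. It follows that $\widetilde M$ is contractible and that $0\to C_1/\partial C_2\to C_0\to\mathbb Z\to0$ is a projective resolution. By Stallings' theorem [17], a finitely generated group of cohomological dimension at most one is free. Thus $M$ is aspherical with finitely generated free fundamental group.

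These properties pass to retracts, hence to the finitely many components of $K$. Since a neighborhood retract has the homotopy type of a CW complex, the conclusion follows. □

## 3. Quadratic lower transforms and moving subspaces

In this section we produce quasi-convex sets which follow a family of subspaces. Let $E_0\subset M^{N\times n}$ be a subspace and let $\Omega\subset E_0$ be compact. Suppose that to each $x\in\Omega$ is assigned a subspace $E_x\supset E_0$ without rank-one matrices. Let $\Pi_x$ be the orthogonal projection onto $E_x^\perp$, and assume that
$$\|\Pi_x-\Pi_{x'}\|\leqslant L|x-x'|,\qquad x,x'\in\Omega. \tag{3.1}$$
By compactness there is some $0<\gamma\leqslant1$ such that
$$|\Pi_xR|\geqslant\gamma|R|,\qquad x\in\Omega,\quad\operatorname{rank}R\leqslant1. \tag{3.2}$$
For $\epsilon>0$ we define
$$Z(\epsilon)=\big\{x+y:\ x\in\Omega,\ y\in E_x\cap E_0^\perp,\ |y|\leqslant\epsilon\big\}.$$
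We write $Q[f]$ for the quasi-convex envelope of $f$.

**Theorem 3.1.** *Assume (3.1), (3.2) and $4L\epsilon\leqslant\gamma$. Let $\lambda=\gamma^2/16$ and let $K\subset Z(\epsilon)$ be compact. Then*

(i) *$K$ has no rank-one connections;*

(ii) *$K$ is quasi-convex, and*
$$Q\big[\operatorname{dist}^2(A,K)\big]\geqslant C^l_{2,\lambda}\big(\operatorname{dist}^2(A,K)\big),\qquad A\in M^{N\times n}; \tag{3.3}$$

(iii) *if $K$ is a smooth closed submanifold, then $K_\delta$ is quasi-convex for all sufficiently small $\delta>0$.*

**Remark 3.1.** No smallness is required of the family $E_x$ itself. It may represent any homotopy class, provided that the bundle is cut off at a small enough radius.

We use two results of Zhang. First, the lower transform dominates the Moreau envelope [24, Th. 2.5]. For the squared-distance function this reads
$$C^l_{2,\lambda}\big(\operatorname{dist}^2(A,K)\big)\geqslant\frac{\lambda}{1+\lambda}\operatorname{dist}^2(A,K). \tag{3.4}$$
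Second, if $K$ is a smooth closed submanifold and $\lambda>0$, there is some $\delta_0>0$ such that [24, Th. 3.4]
$$C^l_{2,\lambda}\big(\operatorname{dist}^2(A,K)\big)=\operatorname{dist}^2(A,K),\qquad A\in K_{\delta_0}. \tag{3.5}$$

**Proof of Theorem 3.1.** If $X=x+y\in Z(\epsilon)$ and $x_0\in\Omega$, then $\Pi_{x_0}X=(\Pi_{x_0}-\Pi_x)y$. Hence
$$|\Pi_{x_0}X|\leqslant L\epsilon|x-x_0|. \tag{3.6}$$
For a second point $X'=x'+y'$ of $Z(\epsilon)$ we have $\Pi_{x'}X'=0$, so $|\Pi_{x'}(X-X')|\leqslant\frac\gamma4|X-X'|$. Together with (3.2) this proves (i).

Next we prove (ii). Fix $A\in M^{N\times n}$ and $\phi\in C^1_0((0,1)^n,\mathbb R^N)$. We use a bar for mean values over $(0,1)^n$ and $\|\cdot\|_2$ for the $L^2$ norm. Choose measurably a point $X(z)=x(z)+y(z)\in K$ nearest to $A+D\phi(z)$, and put
$$\xi=A+D\phi-X,\qquad v=\|X-\bar X\|_2,\qquad\eta=\|\xi-\bar\xi\|_2 .$$
Then $\bar\xi=A-\bar X$ and $D\phi=(X-\bar X)+(\xi-\bar\xi)$.

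Let $x_0\in\Omega$ be a point nearest to $\bar x$. Then $|x-x_0|\leqslant2|x-\bar x|\leqslant2|X-\bar X|$ pointwise, and (3.6) gives
$$\|\Pi_{x_0}(X-\bar X)\|_2\leqslant\|\Pi_{x_0}X\|_2\leqslant2L\epsilon v\leqslant\frac\gamma2v .$$
The real and imaginary parts of the Fourier transform of $D\phi$ have rank at most one. By (3.2) and Plancherel's theorem,
$$\gamma(v-\eta)\leqslant\gamma\|D\phi\|_2\leqslant\|\Pi_{x_0}D\phi\|_2\leqslant\frac\gamma2v+\eta .$$
Thus $\eta\geqslant\gamma v/4$, and
$$\int_{(0,1)^n}\operatorname{dist}^2(A+D\phi,K)\,dz=|\bar\xi|^2+\eta^2\geqslant|A-\bar X|^2+\lambda v^2. \tag{3.7}$$

On the other hand, $Y=A+X-\bar X$ has mean value $A$ and satisfies $\operatorname{dist}(Y,K)\leqslant|A-\bar X|$. Jensen's inequality gives
$$C\big[\operatorname{dist}^2(A,K)+\lambda|A|^2\big]\leqslant\int_{(0,1)^n}\big(\operatorname{dist}^2(Y,K)+\lambda|Y|^2\big)\,dz\leqslant|A-\bar X|^2+\lambda|A|^2+\lambda v^2 .$$
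So the right-hand side of (3.7) is at least $C^l_{2,\lambda}(\operatorname{dist}^2(A,K))$. By Dacorogna's formula [6], the infimum over $\phi$ of the left-hand side is $F(A):=Q[\operatorname{dist}^2(A,K)]$. This proves (3.3). By (3.4) and $F\leqslant\operatorname{dist}^2(\cdot,K)$, we get $K=\{F\leqslant0\}$.

Finally, in case (iii), we have $F=\operatorname{dist}^2(\cdot,K)$ on $K_{\delta_0}$ by (3.5), and $F>\lambda\delta_0^2/(1+\lambda)$ elsewhere by (3.4). Therefore $K_\delta=\{F\leqslant\delta^2\}$ whenever $\delta^2\leqslant\lambda\delta_0^2/(1+\lambda)$. □

## 4. Families of subspaces without rank-one matrices

In this section we construct the families to which Theorem 3.1 will be applied. From now on, homology and cohomology have coefficients in the field $\mathbb F_3$, and $p_i\in H^{4i}$ denotes the $i$th Pontryagin class reduced mod 3.

**Theorem 4.1.** *Let $N\geqslant n\geqslant2$ and $N\geqslant45$. There are an odd integer $i\geqslant1$, a connected finite simplicial complex $J$ of dimension at most $4i$, and a continuous family $(E_x)_{x\in J}$ of subspaces of $M^{N\times n}$ without rank-one matrices such that*

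(i) *the quotients $W_x=M^{N\times n}/E_x$ form an orientable bundle $W$ of rank $N+2i+1$;*

(ii) *$H^{2i}(J)=0$ and $p_i(W)\neq0$;*

(iii) *all the $E_x$ contain a fixed subspace $E_0$ of dimension at least $8i+1$.*

**Remark 4.1.** The matrices supported in one column give $N$ independent sections of $W$. Hence $p_j(W)=0$ for $j>i$, and (ii) concerns the last Pontryagin class which can be non-zero.

We derive Theorem 4.1 from the following result on nonsingular bilinear maps.

**Theorem 4.2.** *Let $N\geqslant n\geqslant2$ have the same parity, let $r\geqslant\max\{3,3n-5\}$ be odd, and put $w=N+r$. Let $E_0\subset M^{N\times n}$ be a subspace, possibly zero, whose non-zero elements have rank at least four. Let $\mathcal B$ be the set of linear maps $M^{N\times n}\to\mathbb R^w$ which vanish on $E_0$ and on no rank-one matrix. Then $\mathcal B$ is non-empty and $\widetilde H_j(\mathcal B)=0$ for $0\leqslant j\leqslant2r-3$, with the following possible exceptions:*

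(i) *$N$ is odd and $j=w-1$, in which case the group has dimension at most one;*

(ii) *$N$ is even, $j$ is even and $j\geqslant2r+2-n$.*

We need some preparations. Since 2 is invertible in $\mathbb F_3$, pulling back to a double cover is injective on cohomology. This remains true with compact supports and local coefficients. Let $\mathcal L$ be the orientation system of the tautological line bundle over $\mathbb{RP}^{k-1}$. Passing to the sphere, we obtain the first two of the following facts.

(a) If $k$ is odd, $\mathbb{RP}^{k-1}$ has the cohomology of a point.

(b) If $k$ is even, $H^*(\mathbb{RP}^{k-1})$ lies in degrees $0$ and $k-1$, and $H^*(\mathbb{RP}^{k-1};\mathcal L)=0$.

(c) The Grassmannian $\mathrm{Gr}_2(\mathbb R^k)$ has dimension $2k-4$ and its cohomology lies in even degrees. Indeed, it is doubly covered by a smooth complex quadric.

Let $F_k$ be the complement of the diagonal in $\mathbb{RP}^{k-1}\times\mathbb{RP}^{k-1}$. The system $\mathcal L\boxtimes\mathcal L$ is trivial on the diagonal. The exact sequence for the diagonal and its complement, with (a) and (b), gives

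(d) if $k$ is odd, $H_c^*(F_k)=0$; if $k$ is even, $H^*_c(F_k;\mathcal L\boxtimes\mathcal L)$ lies in degrees $1$ and $k$.

All sets in the next proof are semi-algebraic, and we use the usual properties of their dimension [3].

**Proof of Theorem 4.2.** Let $\mathcal A$ be the vector space of linear maps $M^{N\times n}\to\mathbb R^w$ vanishing on $E_0$. Put $m=\dim\mathcal A$ and $\Sigma=\mathcal A\setminus\mathcal B$. Let $\mathcal R=\mathbb{RP}^{N-1}\times\mathbb{RP}^{n-1}$ be the manifold of lines spanned by rank-one matrices. We call $\ell\in\mathcal R$ a *zero* of $B$ if $B|_\ell=0$.

If $S$ is spanned by at most three rank-one matrices, then $S\cap E_0=\{0\}$. Hence
$$\text{the restriction map }\mathcal A\to\operatorname{Hom}(S,\mathbb R^w)\text{ is onto.} \tag{4.1}$$
In particular the closed set $\Sigma$ has codimension at least $w-\dim\mathcal R=r-n+2>0$, and $\mathcal B\neq\emptyset$. By Alexander duality,
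$$\widetilde H_j(\mathcal B)\cong H_c^{m-1-j}(\Sigma). \tag{4.2}$$
We therefore study $H^q_c(\Sigma)$ for $q\geqslant m-2r+2$.

*Step 1. A resolution of $\Sigma$.* Let $P_\ell$ be the orthogonal projection of $M^{N\times n}$ onto $\ell$, and put
$$\mathcal C=\big\{tP_\ell+(1-t)P_{\ell'}:\ \ell,\ell'\in\mathcal R,\ 0\leqslant t\leqslant1\big\},\qquad\mathcal X=\big\{(B,T)\in\mathcal A\times\mathcal C:\ BT=0\big\}.$$
The projection $\varphi:\mathcal X\to\Sigma$ is proper and onto. For $0<t<1$ the range of $tP_\ell+(1-t)P_{\ell'}$ is $\ell+\ell'$. So the fiber over $B$ is the union of all segments joining projections onto zeros of $B$.

A plane spanned by $a\otimes b$ and $a'\otimes b'$ contains exactly two rank-one lines, unless $a\parallel a'$ or $b\parallel b'$. In those two cases all its lines have rank one, and the corresponding projections form a round circle. Consequently, if the zeros of $B\in\Sigma$ span a space of dimension at most two, then $\varphi^{-1}(B)$ is a point, a segment or a closed disc.

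Let $\Sigma'$ be the set of the remaining $B\in\Sigma$. Let $\mathcal I$ be the set of all $(B,\ell_1,\ell_2,\ell_3)$ in which the $\ell_k$ are linearly independent zeros of $B$. By (4.1) and $r\geqslant3n-5$,
$$\dim\mathcal I=m-3(r-n+2)\leqslant m-2r-1.$$
Any one or two zeros of a map in $\Sigma'$ can be completed to an independent triple. Thus $\Sigma'$ is an image of $\mathcal I$, and $\varphi^{-1}(\Sigma')$ is an image of $\mathcal I\times[0,1]$. The set $\overline{\Sigma'}\setminus\Sigma'$ has dimension at most $m-2r-2$, and the fibers over it have dimension at most two. So both $\overline{\Sigma'}$ and $\varphi^{-1}(\overline{\Sigma'})$ have dimension at most $m-2r$.

Removing these closed sets does not change $H^q_c$ for $q\geqslant m-2r+2$. Over their complement, $\varphi$ is proper with contractible fibers, so it induces an isomorphism on $H_c^*$ by the Vietoris–Begle theorem [4]. Hence
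$$H^q_c(\Sigma)\cong H^q_c(\mathcal X),\qquad q\geqslant m-2r+2. \tag{4.3}$$

*Step 2. The strata.* We divide $\mathcal C$ into four parts according to the range $S$ of $T$:

- $\mathcal C_0$, where $S$ is a line;
- $\mathcal C_1$, where $S=A\otimes b$ for a plane $A\subset\mathbb R^N$;
- $\mathcal C_2$, where $S=a\otimes A$ for a plane $A\subset\mathbb R^n$;
- $\mathcal C_3$, where $S$ is a plane with exactly two rank-one lines.

The unions $\mathcal C_0\cup\dots\cup\mathcal C_\nu$ are compact. Let $\mathcal X_\nu$ be the part of $\mathcal X$ over $\mathcal C_\nu$. The exact sequences of this filtration give
$$\dim H^q_c(\mathcal X)\leqslant\sum_{\nu=0}^3\dim H^q_c(\mathcal X_\nu).$$
By (4.1), $\mathcal X_\nu\to\mathcal C_\nu$ is a vector bundle of rank $m-w\dim S$. Its orientation system is $o(S)^{w}$, where $o(S)$ is that of the bundle of ranges. By the Thom isomorphism, (4.2) and (4.3), a class of degree $\alpha$ in $H^*_c(\mathcal C_\nu;o(S)^w)$ can contribute to $\widetilde H_j(\mathcal B)$, $j\leqslant2r-3$, only for
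$$j=w\dim S-1-\alpha. \tag{4.4}$$
Note that $w$ is even when $N,n$ are odd, and odd when $N,n$ are even.

*Step 3. The contributions.* We have $\mathcal C_0=\mathcal R$, with coefficients $(\mathcal L\boxtimes\mathcal L)^w$. If $N$ is even, the cohomology vanishes by (b). If $N$ is odd, (a) leaves a single class, with $\alpha=0$ and $j=w-1$. This is exception (i).

The stratum $\mathcal C_3$ is doubly covered by $F_N\times F_n\times(0,1)$. The coefficients lift to the product of the systems $(\mathcal L\boxtimes\mathcal L)^w$ on $F_N$ and $F_n$. By (d) there is no cohomology if $N$ is odd. If $N$ is even, then $\alpha\leqslant N+n+1\leqslant2N+1$, and (4.4) gives $j\geqslant2r-2$. So $\mathcal C_3$ contributes nothing in our range.

Each of $\mathcal C_1$ and $\mathcal C_2$ is a bundle over $\mathrm{Gr}_2(\mathbb R^k)\times\mathbb{RP}^{k'-1}$, where $(k,k')=(N,n)$ or $(n,N)$. The fiber is the open disc of positive definite operators of trace one on $S$. A reflection of $S$ reverses the orientation of this disc, so the disc bundle has orientation system $o(S)$. Since $A$ is a plane, $o(S)=o(A)$. Thus the classes in question come from
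$$H^\beta\big(\mathrm{Gr}_2(\mathbb R^k);o(A)^{w+1}\big)\otimes H^{\beta'}(\mathbb{RP}^{k'-1}),\qquad\text{with }\ j=2w-3-\beta-\beta'.$$
If $\beta'=0$, then $j\geqslant2w-3-(2N-4)=2r+1$, which is outside our range. If $\beta'\neq0$, then $N$ and $n$ are even and $\beta'=k'-1$. In this case $w+1$ is even, so $\beta$ is even by (c). Therefore $j$ is even, and
$$j\geqslant2w+2-(2k+k')\geqslant2w+2-(2N+n)=2r+2-n.$$
This is exception (ii), and the proof is complete. □

**Lemma 4.1.** *Let $N\geqslant n\geqslant2$, and let $n'\in\{n,n+1\}$ have the parity of $N$. Let $i\geqslant1$ be odd, with $r:=2i+1\geqslant3n'-5$. Suppose that the non-zero elements of a subspace $E_0\subset M^{N\times n}$ have rank at least four, and that*
$$N(n-1)\geqslant\dim E_0+3r-2. \tag{4.5}$$
*Then there are a connected finite simplicial complex $J$ of dimension at most $4i$ and a continuous family of subspaces $E_x\supset E_0$, $x\in J$, without rank-one matrices which satisfy* (i) *and* (ii) *of Theorem 4.1.*

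**Proof.** Regard $M^{N\times n}$ as a subspace of $M^{N\times n'}$, and note that $n'\leqslant N$. Let $\mathcal B$ be the set in Theorem 4.2 for the size $N\times n'$, with $w=N+r$. Let $\mathcal B'\subset\mathcal B$ consist of the maps whose restriction to $M^{N\times n}$ is onto. By (4.5), the closed subset $\mathcal B\setminus\mathcal B'$ has codimension at least
$$Nn-\dim E_0-w+1\geqslant2r-1.$$
Hence $\mathcal B'$ and $\mathcal B$ have the same homology in degrees up to $2r-3=4i-1$.

The group $SO(w)$ acts freely on $\mathcal B'$ by composition. Over the connected space $\mathcal F=\mathcal B'/SO(w)$ we have the family $E_{[B]}=M^{N\times n}\cap\ker B$. Its quotient bundle $W$ is the oriented bundle $\mathcal B'\times_{SO(w)}\mathbb R^w$. Consider the Serre spectral sequence of the fibration $\mathcal B'\to\mathcal F\to BSO(w)$, whose second page is
$$H^a\big(BSO(w)\big)\otimes H^j(\mathcal B').$$
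The ring $H^*(BSO(w))$ is polynomial on the classes $p_k$ with $1\leqslant k<w/2$, together with the Euler class if $w$ is even [12, Th. 15.9].

The rows $0<j\leqslant2i=r-1$ vanish by Theorem 4.2, because $w-1>r-1$ and $2r+2-n'>r-1$. Also $H^{2i}(BSO(w))=0$, because $2i<w$ and $4\nmid2i$. Thus $H^{2i}(\mathcal F)=0$.

A differential which hits $p_i$ starts in total degree $4i-1$. If $N$ is even, all terms of this odd degree vanish by Theorem 4.2. If $N$ is odd, the only possible source is the row $j=w-1$, and only when $w\leqslant4i$. In that case the kernel of $H^*(BSO(w))\to H^*(\mathcal F)$, in degrees up to $4i$, consists of the multiples of a single class of degree $w$. A fixed rank-one matrix gives a nowhere vanishing section of $W$, so this class is the Euler class up to sign. Since $i<w/2$, the class $p_i$ is not a multiple of it. Hence $p_i(W)\neq0$ in both cases.

Invariant polynomials identify $\mathcal F$ with a semi-algebraic set, so it has the homotopy type of a finite simplicial complex [3]. Let $J$ be the $4i$-skeleton of that complex. Restriction to $J$ is bijective on $H^{2i}$ and injective on $H^{4i}$, which proves the lemma. □

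**Proof of Theorem 4.1.** First let $n\geqslant4$. Choose $r\equiv3\pmod4$ with $3n-2\leqslant r\leqslant3n+1$, and write $r=2i+1$. Then $i$ is odd and $r\geqslant3n'-5$. We have
$$8i+1=4r-3\leqslant(N-3)(n-3).$$
Indeed, for $n=4$ we have $r=11$ and $41\leqslant N-3$, while for $n\geqslant5$ we have $4r-3\leqslant12n+1\leqslant42(n-3)$.

The cone of matrices of rank at most three has codimension $(N-3)(n-3)$. So a generic subspace $E_0$ of dimension $8i+1$ meets it only at the origin. Finally,
$$\dim E_0+3r-2=7r-5\leqslant21n+2\leqslant45(n-1),$$
and Lemma 4.1 applies.

Now let $n=2$ or $3$. Take $i=3$ and $r=7$, so that $r\geqslant3n'-5$ for $n'\leqslant4$. Split the rows into two blocks, $M^{N\times n}=M^{N_1\times n}\oplus M^{N_2\times n}$, with $N_1=26$ if $n=2$ and $N_1=16$ if $n=3$. As $n\leqslant\rho(N_1)$, the first block contains a subspace $E_0$ without rank-one matrices of dimension $N_1(n-1)\geqslant25=8i+1$.

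Since $N_2(n-1)\geqslant19=3r-2$, we may apply Lemma 4.1 to the zero subspace of the second block. This gives a family $E'_x\subset M^{N_2\times n}$, and we put $E_x=E_0\oplus E'_x$. Both blocks of a rank-one matrix have rank at most one, so $E_x$ has no rank-one matrices. The quotient bundle changes only by a trivial summand of rank $N_1$. Thus (i)–(iii) hold. □

## 5. Examples

In this section we first construct the quasi-convex manifolds announced in Section 1. We then list the values of $h(N,n)$ for some particular sizes.

**Theorem 5.1.** *Let $N,n\geqslant2$ and $\max\{N,n\}\geqslant45$. There is a smooth closed connected submanifold $K\subset M^{N\times n}$ without rank-one connections such that*

(i) *$K$ is quasi-convex, and so is $K_\delta$ for all sufficiently small $\delta>0$;*

(ii) *$K$ is not homotopy equivalent to any compact subset of a Euclidean space of dimension less than $Nn-\max\{N,n\}$.*

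*Consequently $h(N,n)=Nn-\max\{N,n\}$.*

**Corollary 5.1.** *Let $N,n\geqslant2$ and $\max\{N,n\}\geqslant45$. If (1.3) holds, every compact quasi-convex neighborhood retract in $M^{N\times n}$ is homotopy equivalent to a compact subset of a subspace of $M^{N\times n}$ without rank-one matrices. If (1.3) fails, there is a compact quasi-convex body with smooth boundary which is homotopy equivalent to no such set.*

The obstruction we use is the following application of the method of Thom [20] and Peterson [14].

**Lemma 5.1.** *Let $K\subset\mathbb R^m$ be a smooth closed connected submanifold of dimension $k$ with orientable normal bundle $\nu$. Suppose that $H^{2i}(K)=0$ and $p_i(\nu)\neq0$ for some $i\geqslant1$. Then $K$ is not homotopy equivalent to a compact subset of $\mathbb R^{k+2i+1}$.*

**Proof.** We recall how the mod 3 Steenrod powers $\mathcal P^j$ behave under Alexander duality. Let $A\subset\mathbb R^a$ be compact with finite-dimensional Čech cohomology, and put $Y=\mathbb R^a\setminus A$. Then
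$$\widetilde H^q(Y)\cong\check H^{a-1-q}(A)^*. \tag{5.1}$$
The map $A\times Y\to S^{a-1}$, $(x,y)\mapsto(x-y)/|x-y|$, pulls the generator back to $\sum\alpha_j\otimes y_j$. Here $(\alpha_j)$ is any given homogeneous basis of $\check H^*(A)$, and $(y_j)$ is the corresponding dual basis of $\widetilde H^*(Y)$. The total power $\mathcal P=\sum\mathcal P^j$ fixes this class. By the Cartan formula, its matrix in the basis $(y_j)$ is the inverse transpose of its matrix in the basis $(\alpha_j)$. So, up to a shift of degrees, the action of the $\mathcal P^j$ on $\widetilde H^*(Y)$ depends only on their action on $\check H^*(A)$.

Apply this first to $K\subset\mathbb R^m$. The groups $\widetilde H^q(\mathbb R^m\setminus K)\cong H^{q+1}(\mathbb R^m,\mathbb R^m\setminus K)$ form the reduced cohomology of the Thom space of $\nu$. The line dual to $H^k(K)$ is spanned by the Thom class $U$. By Wu's formula for the prime 3 [12, Th. 19.7],
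$$\mathcal P^iU=p_i(\nu)\,U\neq0.$$

Now suppose that $A\subset\mathbb R^{k+2i+1}$ is compact and homotopy equivalent to $K$. By (5.1), the line dual to $\check H^k(A)$ is spanned by a class $u\in H^{2i}(Y)$. By the first paragraph, $\mathcal P^iu\neq0$. As $u$ has degree $2i$, we have $\mathcal P^iu=u^3$. But (5.1) and Poincaré duality give
$$u^2\in H^{4i}(Y)\cong H^{k-2i}(K)^*\cong H^{2i}(K)=0.$$
Hence $u^3=0$, a contradiction. □

**Proof of Theorem 5.1.** Take $i$, $J$, $E_0$ and $(E_x)$ from Theorem 4.1. If $N<n$, apply that theorem to $M^{n\times N}$ and transpose the subspaces. In either case
$$\dim E_x=Nn-\max\{N,n\}-2i-1\geqslant\dim E_0\geqslant8i+1. \tag{5.2}$$

Since $\dim J\leqslant4i$, we can embed $J$ as a polyhedron in $E_0$. Let $\Omega\subset E_0$ be a compact smooth regular neighborhood of $J$ [10]. Write $\Omega=\{\beta\leqslant0\}$, where $\beta\geqslant-1$ is smooth on $E_0$ and has $0$ as a regular value. Extend the family to an open neighborhood of $\Omega$ by a retraction onto $J$. In the Grassmannian of subspaces containing $E_0$, those without rank-one matrices form an open set. So after a small homotopy we may assume that $x\mapsto E_x$ is smooth. Then (3.1) and (3.2) hold on $\Omega$.

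Choose $\epsilon$ as in Theorem 3.1 and define
$$Z=\big\{x+y:\ x\in\Omega,\ y\in E_x\cap E_0^\perp,\ |y|^2+\epsilon^2\beta(x)\leqslant0\big\},\qquad K=\partial Z .$$
Zero is a regular value of $|y|^2+\epsilon^2\beta(x)$ on the total space of the bundle $E_x\cap E_0^\perp$. Thus $Z$ is a smooth compact manifold of dimension $\dim E_x$, and its boundary $K$ is a smooth closed manifold. Since $K\subset Z(\epsilon)$, Theorem 3.1 proves (i) and the absence of rank-one connections.

The manifold $Z$ deformation retracts onto $\Omega$, and hence onto $J$. Its tangent space at an interior point $x$ of $\Omega$ is $E_x$. So its normal bundle in $M^{N\times n}$ is the pull-back of $W$, and in particular $Z$ is orientable. By Poincaré–Lefschetz duality and (5.2),
$$H^j(Z,K)\cong H_{\dim Z-j}(J)=0,\qquad j\leqslant4i .$$
The restriction $H^j(Z)\to H^j(K)$ is therefore bijective for $j<4i$ and injective for $j=4i$. It follows that $K$ is connected and $H^{2i}(K)=0$. The normal bundle $\nu$ of $K$ is the sum of the pull-back of $W$ and a trivial line bundle, so $\nu$ is orientable and $p_i(\nu)\neq0$.

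By (5.2),
$$\dim K+2i+1=Nn-\max\{N,n\}-1,$$
and Lemma 5.1 proves (ii). The formula for $h(N,n)$ now follows from Theorem 2.2. □

**Proof of Corollary 5.1.** If (1.3) holds, then $d(N,n)=Nn-\max\{N,n\}$ and Theorem 2.2 applies. Otherwise $d(N,n)<Nn-\max\{N,n\}$. Let $K$ be as in Theorem 5.1. For small $\delta>0$, the set $K_\delta$ is a quasi-convex body with smooth boundary which deformation retracts onto $K$, so it has the required property. □

**Remark 5.1.** For $\max\{N,n\}\geqslant45$ the same number is optimal in two related problems.

First, a compact set without rank-one connections is mapped homeomorphically by the projection $\Phi$. So $Nn-\max\{N,n\}$ is the least dimension in which all compact quasi-convex sets without rank-one connections embed topologically.

Second, the restriction to neighborhood retracts can be dropped if homotopy type is replaced by Borsuk's shape. A continuous surjection between finite-dimensional compact metric spaces with cell-like fibers is a shape equivalence [15]. This applies to $\Phi:K\to\Phi(K)$ for every compact quasi-convex $K$. For the lower bound, Lemma 5.1 uses only Čech cohomology with its Steenrod powers, which is a shape invariant.

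**Example 5.1.** If (1.3) holds, then (2.2) gives $h=d$ with no restriction on the size. Thus $h(2,2)=2$, $h(4,4)=12$, $h(8,8)=56$, and $h(N,2)=N$ for all even $N$.

**Example 5.2.** For odd $N$ we have $d(N,2)=N-1$. Theorem 2.3 gives $h(N,2)=N-1$ for $N=3$, whereas Theorem 5.1 gives $h(N,2)=N$ for $N\geqslant45$.

**Example 5.3.** Let $N=2^k+1$ with $k\geqslant6$, and let $2\leqslant n\leqslant2^k$. Then $\binom{N+n-2}{n-1}$ is odd. By Hopf's theorem [11], this excludes a nonsingular bilinear map $\mathbb R^N\times\mathbb R^n\to\mathbb R^{N+n-2}$. Hence
$$d(N,n)=(N-1)(n-1),\qquad h(N,n)=N(n-1).$$
The difference $n-1$ is the largest permitted by (2.1) and (2.2).

We have not tried to optimize the constant 45. The sizes with $\max\{N,n\}<45$ which violate (1.3), other than $3\times2$ and $2\times3$, are not settled here. For instance $d(3,3)=5$, and we do not know whether $h(3,3)$ equals 5 or 6.
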